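\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Occam's Razor as a Norm:\\ Convexity at the Monte Carlo Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacot showed that the functions that can be $\epsilon$-approximated by circuits of size $\epsilon^{-\gamma}$ form a convex set, up to a constant, in the `Harder than Monte Carlo' (HTMC) regime $\gamma>2$. We ask whether any convex notion of simplicity survives at or below the threshold $\gamma=2$. On the natural two-parameter scale of such notions, built from circuit size or from Kolmogorov complexity, exactly one is convex for all input distributions: the integral $\int_0^\infty\sqrt{K(f,\epsilon)}\,d\epsilon$. We identify the underlying norm. Up to constants, this integral is the largest correlation of $f$ with a Martin-L\"of random Gaussian sequence of bounded deficiency. For random signs the same holds up to an $\ell_1$ perturbation of $f$. These are versions, for a single function, of Talagrand's majorizing measure theorem and of the Bednorz--Lata\l a theorem. They yield a universal convex regularizer, and they characterize the coefficients for which $\sum\pm f_i$ converges for every Martin-L\"of random choice of signs.
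\end{abstract}

\section{Introduction}

Simplicity is not a convex property: the average of a thousand simple functions usually takes a thousand times longer to describe. Statistics has therefore relied on two kinds of complexity measures. Description length adapts to every computable structure but has no useful geometry. Norms have a geometry, but each of them is designed for one type of structure.

Jacot \cite{jacot} found that this tension can disappear when functions only need to be approximated. An average can be estimated within $\epsilon$ from $\epsilon^{-2}$ of its terms. If each term already costs $\epsilon^{-\gamma}$ with $\gamma>2$, then multilevel Monte Carlo hides the cost of averaging, and the HTMC functional $\sup_\epsilon \epsilon\,C(f,\epsilon)^{1/\gamma}$ is equivalent to a norm. The constant in this equivalence blows up as $\gamma\searrow2$.

In this paper, we ask what is left of this convexity for $\gamma\le2$. The answer has three parts:
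\begin{itemize}
\item A single survivor: the functional $\|f\|_{MC}=\int_0^\infty\sqrt{K(f,\epsilon)}\,d\epsilon$, where $K(f,\epsilon)$ is the Kolmogorov complexity of $f$ at accuracy $\epsilon$, is equivalent to a norm. Convexity is lost if one lowers $\gamma$ or aggregates the scales differently, and it can be lost if one replaces description length by circuit size.
\item Complexity as correlation with noise: for every individual $f$, this norm measures how well $f$ can fit an algorithmically random sequence. An Occam bound says that simple functions cannot fit noise. We prove the converse, with no logarithmic loss.
\item Universality: the unit ball has bounded Gaussian width, and it contains a multiple of every enumerable model of bounded Gaussian width. It plays for norms the role that the universal prior \cite{solomonoff} plays for distributions.
\end{itemize}

\subsection{Related Works}

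\textbf{HTMC regime:} The HTMC norm was introduced for circuits in \cite{jacot}, where its Kolmogorov analogue is also proposed. The same regime has since been used to speed up diffusion models \cite{mlem} and convex optimization \cite{paing}. These works rely on multilevel sampling, and their bounds acquire logarithms at $\gamma=2$.

\textbf{Entropy of convex hulls:} The exponent $2$ is also critical for the covering numbers of convex hulls in Hilbert space \cite{ckp}. Gao \cite{gao} showed that logarithms are really lost there. Our first counterexample adapts this phenomenon to circuits and programs.

\textbf{Majorizing measures and codes:} Talagrand's theorem \cite{tal87} characterizes the Gaussian width of a set. Maurer \cite{maurer} and Chu and Raginsky \cite{chu} express it as the existence of a good multiscale code for that set. Any code gives a pointwise upper bound on the Gaussian process \cite{maurer,xu}, and our Proposition \ref{prop:noise} is this argument applied to the universal code. In the other direction, the known constructions, including the algorithmic \cite{bdos} and Bayesian \cite{zadik} ones, take the whole set as given. This is not enough for us. The simple functions can be listed, but one never knows that the list is complete, so the resulting code need not be computable. We build a code whose decoder only uses an enumeration. It rests on Talagrand's growth condition and on increments of local widths, as in \cite{tal92,vh}.

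\textbf{Rademacher complexity:} The analogue of Talagrand's theorem for random signs was proven by Bednorz and Lata\l a \cite{bl}, and has recently received new proofs \cite{lz,bmm}. Our effective version uses Lata\l a's coordinate-removal argument \cite{latala}, \cite[Proposition 2.10]{bl}. Like the proof of Bednorz, Martynek and Meller \cite{bmm}, it applies this argument after splitting each coordinate into a clipped part and a remainder. What we add is a local form of the argument, which allows the construction to run on an enumeration.

\textbf{Algorithmic randomness:} The function $K(f,\cdot)$ is a rate-distortion function of an individual object in the sense of \cite{vv}. Effective versions of the classical theorems on random series are studied in \cite{dgt}. Our Corollary \ref{cor:series} concerns arbitrary coefficients, to which the randomness tests have no access.

\section{Setup and Main Results}

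Our main result is a sandwich bound between two quantities attached to a single function. The first is defined by its descriptions, and the second by its correlations with noise. The second is visibly a norm.

\subsection{Circuit size and description length}

Let $\pi$ be a non-atomic distribution on $[0,1]$ and let $\|\cdot\|$ be the $L_2(\pi)$ norm. A circuit has AND, OR and NOT gates of fan-in at most two, and may read any binary digits of $x$. Some of its gates, each used once, give the digits of a signed integer, which is its output. The empty circuit outputs $0$. As in \cite{jacot}, rescaling the output is free, so we set
\[
C(f,\epsilon)=\min\{|A|:\ \dist(f,\R A)\le\epsilon\},
\]
where $|A|$ is the number of gates of $A$.

For description length, we fix an orthonormal basis (for example the Haar basis if $\pi$ is uniform) and identify $L_2(\pi)$ with $\ell_2$. Let $\Q$ be the set of finitely supported rational sequences. For $u\in\Q\setminus\{0\}$, let $K(u)\ge1$ be its prefix Kolmogorov complexity \cite{lv}, so that $\sum_{u\neq0}2^{-K(u)}\le1$. With the convention $K(0)=0$, we set
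\[
K(f,\epsilon)=\min\{K(u):\ u\in\Q,\ \dist(f,\R u)\le\epsilon\}.
\]

For $\gamma>0$ and $q\in[1,\infty]$, define
\[
\|f\|_{M^{\gamma,q}}=\big\|\epsilon\,C(f,\epsilon)^{1/\gamma}\big\|_{L_q(d\epsilon/\epsilon)},\qquad
\|f\|_{K^{\gamma,q}}=\big\|\epsilon\,K(f,\epsilon)^{1/\gamma}\big\|_{L_q(d\epsilon/\epsilon)}.
\]
The case $q=\infty$ gives the HTMC norms $M^\gamma$ and $K^\gamma$ of \cite{jacot}. We call
\[
\|f\|_{MC}=\|f\|_{K^{2,1}}=\int_0^\infty\sqrt{K(f,\epsilon)}\,d\epsilon
\]
the \emph{Monte Carlo norm}, and we set it to $\infty$ on sequences outside $\ell_2$. A functional $\mathcal N$ is \emph{convex up to a constant} if there is a $c$ such that $\mathcal N(\sum_{i\le m}f_i)\le c\sum_{i\le m}\mathcal N(f_i)$ for all $m$ and all $f_1,\dots,f_m$.

\begin{thm}\label{thm:convex}
Let $0<\gamma\le2$ and $1\le q\le\infty$.
\begin{enumerate}
\item The Monte Carlo norm $K^{2,1}$ is convex up to a constant.
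\item If $(\gamma,q)\neq(2,1)$, then neither $K^{\gamma,q}$ nor $M^{\gamma,q}$ (for uniform $\pi$) is convex up to a constant.
\item There is a $\pi$ for which $M^{2,1}$ is not convex up to a constant.
\end{enumerate}
\end{thm}

\begin{proof}[Structure of the proof]
Point 1 is immediate from Theorem \ref{thm:sandwich} below. Points 2 and 3 are proven in Section \ref{sec:failure}.
\end{proof}

Point 3 indicates why point 1 needs a new mechanism: an argument based on subsampling the terms would apply to circuits as well.

\subsection{Random noise}

We treat two cases in parallel. The sequence $\xi=(\xi_1,\xi_2,\dots)$ consists either of independent standard Gaussians, in $\R^{\mathbb N}$, or of independent uniform signs, in $\{\pm1\}^{\mathbb N}$.

A \emph{box} is a set obtained by restricting finitely many coordinates to rational intervals. A set is \emph{effectively open} if it is the union of a computable list of open boxes. A \emph{test} is a function $t$ with values in $[0,\infty]$ such that $\E\,t(\xi)\le1$ and the sets $\{t>a\}$ are effectively open, uniformly in the rational $a$. There is a universal test $\mathbf t$, which dominates every test up to a constant factor, and $\xi$ is \emph{Martin-L\"of random} if $\mathbf t(\xi)<\infty$ \cite{gacs,hr}. We fix the set
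\[
P=\{\xi:\ \mathbf t(\xi)\le10\}
\]
of sequences of bounded randomness deficiency. It has probability at least $0.9$.

The correlation of a real sequence $f$ with $\xi$, and the width of a nonempty set $A\subset\Q$, are
\[
S(f,\xi)=\sup_n\Big|\sum_{i\le n}f_i\xi_i\Big|,\qquad
w(A)=\sup_{A'\subset A\text{ finite}}\E\max_{x\in A'}\ip{\xi}{x}.
\]
For signs, if the coordinates are the predictions of a model on a dataset, then $w$ is its unnormalized Rademacher complexity. Finally, we write
\[
\|f\|_*=\begin{cases}
\|f\|_{MC}&\text{for Gaussians,}\\
\inf_{f=g+h}\big(\|g\|_1+\|h\|_{MC}\big)&\text{for signs.}
\end{cases}
\]
Unless stated otherwise, $\lesssim$ hides constants that depend only on the choice of the universal machine and of the universal tests.

\subsection{Sandwich bound}

\begin{thm}\label{thm:sandwich}
For both types of noise and for every real sequence $f$,
\[
\|f\|_*\ \lesssim\ \sup_{\xi\in P}S(f,\xi)\ \lesssim\ \|f\|_*.
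\]
\end{thm}

\begin{proof}[Structure of the proof]
The RHS is a chaining bound, Proposition \ref{prop:noise}. The LHS is a coding bound. The functions that correlate little with all of $P$ can be enumerated and have bounded width, and the next theorem gives them short descriptions. The details are in Section \ref{sec:end}.
\end{proof}

\begin{thm}\label{thm:universal}
Let $T\subset\Q$ be enumerated by a self-delimiting program of length $\ell$, with $0\in T$ and $w(T)\le1$. Then $\|f\|_*\lesssim\sqrt\ell$ for every $f\in T$, and for every coordinatewise limit of elements of $T$. Conversely, $w(\{u\in\Q:\|u\|_*\le1\})\lesssim1$.
\end{thm}

\begin{cor}\label{cor:series}
Let $f$ be any real sequence. The series $\sum_i f_i\xi_i$ converges for every Martin-L\"of random $\xi$ if and only if $\|f\|_*<\infty$.
\end{cor}

Two aspects of these statements deserve comment.

\emph{Pointwise sharpness:} The classical theorems say that the best chaining bound for a set is sharp for the supremum over that set. Theorem \ref{thm:sandwich} gives one code and one event $P$ for which the bound is sharp at every $f$. The proofs also work relative to any oracle. Since every subset of $\Q$ is enumerable with some oracle, the relativized Theorem \ref{thm:universal} contains the coding form of the classical theorems.

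\emph{Vertices:} By Theorem \ref{thm:convex} and Proposition \ref{prop:basic} below, the Monte Carlo unit ball is within constant factors of the closed convex hull of the vectors $\pm u/(\|u\|\sqrt{K(u)})$, $u\in\Q\setminus\{0\}$. These play the role of the Tetrakis functions of \cite{jacot}, with no loss in the exponent.

\section{The Monte Carlo Threshold}

Section \ref{sec:basic} collects the elementary properties of the Monte Carlo norm. Section \ref{sec:chain} proves the RHS of the sandwich bound, and Section \ref{sec:failure} gives the counterexamples to convexity.

\subsection{Basic Properties}\label{sec:basic}

The definitions imply that $\|\cdot\|_*$ is homogeneous and that $\|f\|\le\|f\|_{MC}$.

\begin{prop}\label{prop:basic}
We have:
\begin{enumerate}
\item $\|\cdot\|_*$ is lower semicontinuous under coordinatewise convergence.
\item If $\|f\|_{MC}<\infty$, then $f=\sum_j\lambda_ju_j$ with $u_j\in\Q$ and $\sum_j|\lambda_j|\,\|u_j\|\sqrt{K(u_j)}\lesssim\|f\|_{MC}$.
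\item Let $0<\kappa\le\frac12$, $b_i\ge0$, and $v_0=0,v_1,v_2,\ldots\in\Q$. If $\|h-v_n\|\le8\kappa^n$ and $K(v_n)\le b_0+\dots+b_{n-1}$ for all $n$, then $\|h\|_{MC}\le16\sum_i\kappa^i\sqrt{b_i}$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) For $u\in\Q\setminus\{0\}$, the map $f\mapsto\dist(f,\R u)^2=\|f\|^2-\ip fu^2/\|u\|^2$ is lower semicontinuous, as is $f\mapsto\|f\|$. Thus $\{f:K(f,\epsilon)\le k\}$ is a finite union of closed sets, and Fatou's lemma gives the claim for $\|\cdot\|_{MC}$. For signs, take almost optimal decompositions $g+h$ along the sequence and pass to a subsequence on which both parts converge coordinatewise.

(2) We may assume $\|f\|=1$. For $j\ge1$, let $y_j$ attain $K(f,2^{-j})$. The projection of $f$ on $\R y_j$ is $t\,y_j/\|y_j\|$ with $|t|\le1$. Hence $O(j)$ more bits specify a rational multiple $v_j$ of $y_j$ with $\|f-v_j\|\le2^{1-j}$. Set $v_0=0$ and $u_j=v_j-v_{j-1}$. Then $f=\sum_ju_j$, $\|u_j\|\le6\cdot2^{-j}$ and $K(u_j)\le2K(f,2^{-j})+O(j)$. We conclude with $\sum_j2^{-j}\sqrt{K(f,2^{-j})}\le2\|f\|_{MC}$ and $1\le\|f\|_{MC}$.

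(3) We have $K(h,\epsilon)\le K(v_n)$ for $\epsilon\ge8\kappa^n$. Therefore $\|h\|_{MC}\le\sum_{n\ge1}8\kappa^{n-1}\sum_{i<n}\sqrt{b_i}$, and we exchange the sums.
\end{proof}

\subsection{Chaining Bound}\label{sec:chain}

\begin{prop}\label{prop:noise}
If $\|f\|_*<\infty$ and $\xi$ is Martin-L\"of random, then $\sum_if_i\xi_i$ converges and
\[
S(f,\xi)\lesssim\|f\|_*\sqrt{\log(2+\mathbf t(\xi))}.
\]
\end{prop}

\begin{proof}
For $u\in\Q\setminus\{0\}$, Doob's inequality gives $\Prob(S(u,\xi)\ge t\|u\|)\le2e^{-t^2/2}$, and so $\E\exp(S(u,\xi)^2/4\|u\|^2)\le3$. Since $K$ can be computably approximated from above,
\[
\frac13\sum_{u\neq0}2^{-K(u)}\exp\Big(\frac{S(u,\xi)^2}{4\|u\|^2}\Big)
\]
is a test. It is therefore $\lesssim\mathbf t(\xi)$, and so is each of its terms. This gives
\[
S(u,\xi)\lesssim\|u\|\sqrt{K(u)}\sqrt{\log(2+\mathbf t(\xi))}\qquad\text{for all }u\in\Q.
\]
If $\|f\|_{MC}<\infty$, we sum this bound over the decomposition of Proposition \ref{prop:basic}(2). The series converges by dominated convergence, because each $u_j$ has finite support. For signs, the part $g$ adds an absolutely convergent series whose partial sums are bounded by $\|g\|_1$.
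\end{proof}

This proves the RHS of Theorem \ref{thm:sandwich} and the `if' part of Corollary \ref{cor:series}. Taking expectations proves the last claim of Theorem \ref{thm:universal}.

\subsection{Failure of Convexity}\label{sec:failure}

The first counterexample averages functions made of $J$ levels of different amplitudes, in such a way that all levels end up with the same amplitude. In its proof, the constants may depend on $\gamma$, and they are uniform over $\gamma\in[2,3]$.

\begin{proof}[Proof of Theorem \ref{thm:convex}(2)]
Let $\pi$ be uniform, let $J$ be large and $n\ge4^J$. For $1\le k\le J$ and $0\le i<4^{J-k}$, take an arbitrary $\pm1$-valued function $\phi_{k,i}$ of the first $n+2k$ digits. Assign to each pair $(k,i)$ its own digit among the $4^J$ digits that follow position $n+2J$, and let $\chi_{k,i}=\pm1$ according to that digit. Set
\[
g_{k,i}=\chi_{k,i}\phi_{k,i},\qquad
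f_i=\sum_{k=1}^J2^{-k}g_{k,\,i\bmod4^{J-k}},\qquad
f=4^{-J}\sum_{0\le i<4^J}f_i.
\]
The functions $2^{n/2+k}\chi_{k,i}\mathbf 1_I$, where $I$ is a dyadic interval of length $2^{-n-2k}$, form an orthonormal system of size $d=J4^J2^n$. To treat $K$, we replace this system by the first $d$ basis vectors. Below, `cost' means $C$ or $K$, with $N=2^n/n$ in the first case and $N=2^n$ in the second, and $\|\cdot\|_{\gamma,q}$ is the corresponding functional.

Keeping the first $k$ terms of $f_i$ gives an error of at most $2^{-k}$, and no error if $k=J$. It costs $O(4^kN)$. For circuits this is Lupanov's theorem \cite{lupanov}, that every Boolean function of $n$ bits has size $O(2^n/n)$. For programs we list the signs. Since $\|f_i\|\le1$, we obtain
\begin{equation}\label{eq:terms}
\|f_i\|_{\gamma,q}\lesssim J^{1/q}N^{1/\gamma}\max_{1\le k\le J}2^{k(2/\gamma-1)}.
\end{equation}

All $d$ coefficients of $f$ have modulus $4^{-J}2^{-n/2}$, so $\|f\|=\sqrt J\,2^{-J}$, and their signs are arbitrary. By Hoeffding's inequality, a given line through the origin passes within $\|f\|/2$ of $f$ for at most a fraction $2e^{-3d/8}$ of the sign patterns. Programs of length at most $s$ describe at most $2^{s+1}$ lines. For circuits with at most $s\le d$ gates, we may rename the digits that are not used in the construction, and so assume that only the first $n+2J+4^J+2s$ digits are read. This leaves $2^{O(sn)}$ circuits. In both cases, some sign pattern has cost $\gtrsim J4^JN$ at accuracy $\|f\|/2$, whence
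\begin{equation}\label{eq:average}
\|f\|_{\gamma,q}\gtrsim J^{1/2+1/\gamma}N^{1/\gamma}2^{J(2/\gamma-1)}.
\end{equation}
For $\gamma\le2$, the ratio of \eqref{eq:average} to \eqref{eq:terms} is $J^{1/2+1/\gamma-1/q}$. It is unbounded unless $(\gamma,q)=(2,1)$.
\end{proof}

In the remaining case, circuits fail for a different reason: they have to read their input.

\begin{proof}[Proof of Theorem \ref{thm:convex}(3)]
Draw $p$ uniformly in $[0,1]$, then draw the digits $x_1,x_2,\dots$ as independent Bernoulli($p$) variables. Let $\pi$ be the law of $x$. Each digit has $\|x_i\|_{M^{2,1}}\lesssim1$. The average $f=\frac1m\sum_{i\le m}x_i$ satisfies $\E(f-p)^2=\frac1{6m}$.

A circuit with $s$ gates reads at most $2s$ digits, and the minimal mean squared error for estimating $p$ from $2s$ digits is $\frac1{6(2s+2)}$. For $\epsilon\ge(6m)^{-1/2}$, an $\epsilon$-approximation of $f$ is a $2\epsilon$-approximation of $p$, so that $C(f,\epsilon)+1\ge\frac1{48\epsilon^2}$. Integrating gives $\|f\|_{M^{2,1}}\gtrsim\log m$.
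\end{proof}

Convexity at the threshold also implies convexity of $K^\gamma$ throughout the HTMC regime, with the right blow-up.

\begin{prop}
For $\gamma>2$, the best convexity constant of $K^\gamma$ is of order $\frac\gamma{\gamma-2}$.
\end{prop}

\begin{proof}
Let $f=\sum p_if_i$ be a convex combination with $\|f_i\|_{K^\gamma}\le1$, and fix $\epsilon>0$. Let $v_i$ be the projection of $f_i$ on a line that attains $K(f_i,\epsilon)$. Then $K(v_i,t)\le\epsilon^{-\gamma}$ for all $t$, and $K(v_i,t)\le(t-\epsilon)^{-\gamma}$ for $t\ge2\epsilon$. Hence $\|v_i\|_{MC}\le\frac{2\gamma}{\gamma-2}\epsilon^{1-\gamma/2}$. By Theorem \ref{thm:convex}(1),
\[
\epsilon\sqrt{K(f,2\epsilon)}\le\Big\|\sum p_iv_i\Big\|_{MC}\lesssim\frac\gamma{\gamma-2}\,\epsilon^{1-\gamma/2},
\]
which gives the upper bound. The lower bound is trivial for $\gamma\ge3$. For $\gamma<3$, compare \eqref{eq:terms} and \eqref{eq:average} with $q=\infty$ and $J$ of order $\frac1{\gamma-2}$.
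\end{proof}

\section{Enumerable Models as Codes}

We now prove the coding bounds. An encoder, who knows $f$ and $T$ and has unlimited power, sends self-delimiting messages to a decoder, who can only run the enumeration of $T$. The decoder can confirm that a width exceeds a threshold, but can never confirm that it does not. The encoder therefore sends well-chosen thresholds, which turns out to be cheap.

Section \ref{sec:tools} recalls the probabilistic tools. Sections \ref{sec:gauss} and \ref{sec:signs} prove Theorem \ref{thm:universal} for $f\in T$, and limits are then covered by Proposition \ref{prop:basic}(1). Section \ref{sec:end} deduces the remaining results.

\subsection{Basic Properties}\label{sec:tools}

We write $B(x,r)$ for the closed $\ell_2$ ball, and all balls have centers in $\Q$. The width is nonnegative, monotone and translation invariant, and the diameter of $A$ is at most $4w(A)$. The following classical facts hold for a universal integer $L\ge1$. See \cite{talbook} for Gaussians and \cite[Lemma 2.1, Theorems 2.2, 2.5 and 2.7]{bl} for signs.

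\emph{Concentration.} Let $Y$ be the maximum of finitely many functions $a+\ip\xi x$ with $\|x\|\le\rho$. Then $\Prob(|Y-\E Y|>L\rho t)\le2e^{-t^2}$. For $m\ge2$ such variables, with any dependence, $\E\max_l|Y_l-\E Y_l|\le L\rho\sqrt{\log m}$.

\emph{Sudakov minoration.} A set of $m\ge2$ points at mutual distances at least $\tau$ has width at least $\tau\sqrt{\log m}/L$. For signs, this requires that $m=2$ or that the $\ell_\infty$-diameter be at most $\tau/\sqrt{\log m}$.

\emph{Contraction.} For signs, applying a $1$-Lipschitz function to each coordinate does not increase the width.

Suppose that $x_1,\dots,x_m$ satisfy the hypotheses of Sudakov minoration and that $\emptyset\ne A_l\subset B(x_l,\rho)$. Applying concentration to $\sup_{x\in A_l}\ip\xi{x-x_l}$ gives the growth condition
\begin{equation}\label{eq:growth}
w\Big(\bigcup_lA_l\Big)\ge\min_lw(A_l)+\Big(\frac\tau L-L\rho\Big)\sqrt{\log m}.
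\end{equation}
From now on, we fix $\delta=1/(100L^2)$ and $\kappa=\delta^2$.

We also need two observations on enumerable sets $A\subset\Q$. First, widths of finite sets are computable, so if $w(A)>a$ for a rational $a$, the decoder eventually finds this out. Second, for rational $\tau>0$, the \emph{greedy $\tau$-net} of $A$ is obtained by running the enumeration and keeping each point that is farther than $\tau$ from all points kept before. Every point of $A$ is within $\tau$ of this net. The decoder can compute a net point from its rank. If the net is finite, the decoder can compute all of it from its size.

\subsection{Gaussian Coding Bound}\label{sec:gauss}

\begin{proof}[Proof of Theorem \ref{thm:universal} for Gaussians]
Let $r_n=4\kappa^n$ for $n\ge-1$. For $x\in T$, let $G_n(x)=w(T\cap B(x,r_n))\in[0,1]$, which is nonincreasing in $n$. Given $f\in T$, we construct $v_n\in T$ with $\|f-v_n\|\le r_n$, starting from $v_0=0$.

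Let $a_n$ be the largest integer multiple of $r_n$ that is strictly smaller than $G_{n+2}(f)$. It can be sent with $O(n+1)$ bits. Knowing $v_n$ and $a_n$, the decoder can enumerate
\[
T_n=\{x\in T\cap B(v_n,r_n):\ G_{n+2}(x)>a_n\},
\]
and this set contains $f$.

Suppose that the greedy $r_{n+1}$-net of $T_n$ contains points $x_1,\dots,x_m$ with $m\ge2$. The balls $B(x_l,r_{n+2})$ lie in $B(f,3r_n)\subset B(f,r_{n-1})$, so \eqref{eq:growth} gives
\[
G_{n-1}(f)\ge a_n+\frac{r_{n+1}}{2L}\sqrt{\log m}.
\]
Since $a_n\ge G_{n+2}(f)-r_n$, the net has a finite size $m_n$, and
\begin{equation}\label{eq:net}
r_n\sqrt{\log m_n}\lesssim G_{n-1}(f)-G_{n+2}(f)+r_n.
\end{equation}
The encoder sends the rank of a net point $v_{n+1}$ that is within $r_{n+1}$ of $f$, and one more bit to say whether to stop.

Step $n$ uses $b_n\lesssim\log m_n+n+1$ bits, and we add $\ell+O(1)$ to $b_0$ for the enumeration and the decoder. The RHS of \eqref{eq:net} telescopes, so Proposition \ref{prop:basic}(3) gives
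\[
\|f\|_{MC}\lesssim\sqrt\ell+\sum_nr_n\sqrt{\log m_n}+\sum_nr_n\sqrt{n+1}\lesssim\sqrt\ell.\qedhere
\]
\end{proof}

\subsection{Rademacher Coding Bound}\label{sec:signs}

For signs, Sudakov minoration only applies to sets of small $\ell_\infty$-diameter. We reduce this diameter by \emph{clamping}, that is, by the projection $\Pi$ that sends each $x_i$ to the nearest point of $[v_i-s/2,v_i+s/2]$, for a center $v\in\Q$ and a rational side $s>0$. The parts of $f$ that get cut off will form the $\ell_1$ term.

The difficulty is that clamping can bring distant points together. The next proposition shows that when this happens, either the width drops, or the remaining width already comes from a small ball of the original set. The second half of its proof is Lata\l a's argument.

\begin{prop}\label{prop:local}
Let $\sigma>0$, $m\ge2$ and $\eta=\sigma\sqrt{\log m}/(8L)$. Let $D\subset\Q$ be finite and nonempty, and assume that $m=2$ or that $D$ has $\ell_\infty$-diameter at most $\sigma/(2\sqrt{\log m})$. Let $\Pi$ be a clamp such that $\Pi D$ lies in a ball $B(z,\delta\sigma)$. Then
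\[
w(\Pi D)\le w(D)-\eta\qquad\text{or}\qquad w(\Pi D)\le\max_{x\in D}w(D\cap B(x,\sigma))+\frac\eta2.
\]
\end{prop}

\begin{proof}
Write $x'=\Pi x-z$ and $x''=x-\Pi x$, so that $\|x'\|\le\delta\sigma$ on $D$. Set $\Delta=L\delta\sigma\sqrt{\log m}=0.08\,\eta$. Let $X(\xi)\in D$ maximize $\ip\xi{x'}$.

\emph{Case 1: there is an $x\in D$ with $\Prob(X\in B(x,\sigma))\ge m^{-2}$.} On this event, the maxima of $y\mapsto\ip\xi{y'}$ over $D$ and over $D\cap B(x,\sigma)$ agree. Each maximum is within $3\Delta$ of its mean except with probability $2m^{-9}$. Since $4m^{-9}<m^{-2}$, the two means differ by at most $6\Delta\le\eta/2$. By contraction,
\[
w(\Pi D)\le w\big(\Pi(D\cap B(x,\sigma))\big)+\frac\eta2\le w(D\cap B(x,\sigma))+\frac\eta2.
\]

\emph{Case 2: there is no such $x$.} Take independent sign sequences $\xi^1,\dots,\xi^m,\zeta$, and define
\[
X_l=X(\xi^l),\qquad Z_l=\max_{x\in D}\big(\ip{\xi^l}{x'}+\ip\zeta{x''}\big).
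\]
The products $\xi^l_i\zeta_i$ are independent of $\xi^l$, and both maps $x_i\mapsto x_i'\pm x_i''$ are $1$-Lipschitz. Contraction, conditionally on these products, gives $\E Z_l\le w(D)$. Concentration, conditionally on $\zeta$, then gives
\[
\E\max_lZ_l\le w(D)+\Delta.
\]
On the other hand,
\[
\max_lZ_l\ge\min_l\ip{\xi^l}{X_l'}+\max_l\ip\zeta{X_l''}.
\]
By concentration, the first term has mean at least $w(\Pi D)-\Delta$. The mean of the second term over $\zeta$ is always nonnegative. By a union bound over pairs, the $X_l$ are at mutual distances greater than $\sigma$ with probability at least $\frac12$. In that event, the $X_l''$ are at mutual distances at least $\sigma-2\delta\sigma\ge\sigma/2$, and their $\ell_\infty$-diameter is at most that of $D$. By Sudakov minoration, the second term thus has mean at least $\frac12\cdot\frac{\sigma\sqrt{\log m}}{2L}=2\eta$. Therefore $w(D)\ge w(\Pi D)+2\eta-2\Delta\ge w(\Pi D)+\eta$.
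\end{proof}

The decoder will maintain a \emph{state} $(A,v,r,s)$. Here $v\in\Q$, the rationals $r,s$ satisfy $0<s\le2r\le8$, and $A\subset\Q\cap B(v,r)$ is a nonempty set, given by a program that enumerates it, with $w(A)\le1$ and $\ell_\infty$-diameter at most $s$. Let $\theta=\kappa^2/2$.

\begin{prop}\label{prop:step}
There is a universal $\beta>0$ with the following property. For every state $(A,v,r,s)$ and every $f\in A$, there is a message of $O(r^2/s^2+\log(8/r))$ bits with which the decoder can perform one of two moves.
\begin{itemize}
\item Zoom: pass to the state $(A\cap B(v',\kappa r),\,v',\,\kappa r,\,\min\{s,2\kappa r\})$, where $v'\in A$ and $\|f-v'\|\le\kappa r$.
\item Clamp: pass to the state $(\Pi E,v,r,\theta s)$, where $\Pi$ has center $v$ and side $\theta s$, and $f\in E\subset A$. Moreover, every nonempty $A'\subset\Pi E$ that lies in a ball of radius $\kappa^2r$ satisfies
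\begin{equation}\label{eq:drop}
w(A')\le w(A)-\beta\,r^2/s.
\end{equation}
\end{itemize}
Neither move increases the width.
\end{prop}

\begin{proof}
Set $\sigma=\delta^3r$, so that $\kappa r=\sigma/\delta$ and $\kappa^2r=\delta\sigma$. Let
\[
m=\max\big\{2,\lfloor e^{\sigma^2/4s^2}\rfloor\big\},\qquad\eta=\frac{\sigma\sqrt{\log m}}{8L}.
\]
Then $m=2$ or $s\le\sigma/(2\sqrt{\log m})$. Since $r/s\ge\frac12$, the quantity $\log m$ is of order $r^2/s^2$, and $\eta$ is of order $r^2/s$. The encoder first sends a dyadic rational
\[
a\in[w(A)-2\eta,\ w(A)-\eta].
\]
This takes $O(1+|\log\eta|)$ bits, which is within the budget.

Call $x\in A$ \emph{heavy} if $w(A\cap B(x,\sigma))>a$. The decoder can enumerate the heavy points. Their greedy $\kappa r$-net has fewer than $m$ points, for otherwise \eqref{eq:growth} would give
\[
w(A)\ge a+99L\sigma\sqrt{\log m}>a+2\eta\ge w(A).
\]

If $f$ is within $\kappa r$ of a net point $v'$, the encoder announces a zoom and sends the rank of $v'$.

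Otherwise the encoder announces a clamp and sends the size of the net, which may be zero. The decoder computes the whole net, and can then enumerate the set $E$ of points of $A$ that are farther than $\kappa r$ from all net points. This set contains $f$ and no heavy point. Let $D\subset E$ be finite and nonempty, with $\Pi D$ in a ball of radius $\delta\sigma$. Proposition \ref{prop:local} gives
\[
w(\Pi D)\le\max\{w(A)-\eta,\ a+\eta/2\}\le w(A)-\eta/2,
\]
which proves \eqref{eq:drop}.

A zoom clearly produces a state, of no larger width. So does a clamp, because $\Pi$ fixes $v$, maps $\Q$ to $\Q$, and increases neither distances nor widths.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal} for signs]
Start from the state $(T,0,4,8)$ and the point $f^0=f$, and apply Proposition \ref{prop:step} repeatedly. This gives states $(A_j,v^j,r_j,s_j)$ and points $f^j\in A_j$, where $f^{j+1}=f^j$ after a zoom and $f^{j+1}=\Pi f^j$ after a clamp. We call $c_j=r_j^2/s_j$ the \emph{cost} of move $j$.

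\textbf{1.} We first show that $\sum_jc_j\lesssim1$. A zoom multiplies the cost by a factor in $[\kappa^2,\kappa]$, because $\kappa s\le\min\{s,2\kappa r\}\le s$. A clamp multiplies it by $2\kappa^{-2}$. Applying \eqref{eq:drop} to a single point shows that every clamp has cost at most $1/\beta$.

Call a clamp \emph{final} if the next two moves are zooms. If move $j$ is a final clamp, then $A_{j+3}\subset A_{j+1}$ lies in a ball of radius $\kappa^2r_j$, and so
\[
\beta c_j\le w(A_j)-w(A_{j+3}).
\]
Final clamps are at least three moves apart and $w(A_j)$ is nonincreasing, so their costs add up to at most $1/\beta$.

If a clamp is not final, then another clamp follows after at most one zoom, and it costs at least twice as much. As the costs of clamps are bounded, the clamps split into finite runs of geometrically growing cost, each ending with a final clamp. Their total cost is thus at most $2/\beta$. The zooms form runs of geometrically decreasing cost, each of which starts at time $0$ or right after a clamp. This proves $\sum_jc_j\lesssim1$. Since $c_j\ge r_j/2$, we also get $r_j\to0$, so there are infinitely many zooms.

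\textbf{2.} We now bound the $\ell_1$ part. If move $j$ is a clamp, the inequality $(t-a)_+\le t^2/4a$ gives
\[
\|f^j-f^{j+1}\|_1=\sum_i\Big(|f^j_i-v^j_i|-\frac{\theta s_j}2\Big)_+\le\frac{\|f^j-v^j\|^2}{2\theta s_j}\le\frac{c_j}{2\theta}.
\]
Hence $f^j$ converges in $\ell_1$ to some $h$, and $g=f-h$ satisfies $\|g\|_1\lesssim1$.

\textbf{3.} It remains to describe $h$. Let $v_n$ be the center after $n$ zooms. Then $\|v_{n+1}-v_n\|\le4\kappa^n$, and $v_n\to h$ because $\|f^j-v^j\|\le r_j$. Thus $\|h-v_n\|\le8\kappa^n$. The decoder computes $v_n$ from the messages sent while the radius is $4\kappa^i$ with $i<n$. We apply Proposition \ref{prop:basic}(3), with $b_i$ the total length of the messages sent at radius $4\kappa^i$. As before, we include stop bits and add $\ell+O(1)$ to $b_0$. By subadditivity of the square root,
\[
\|h\|_{MC}\lesssim\sqrt\ell+\sum_jr_j\Big(\frac{r_j}{s_j}+\sqrt{\log(8/r_j)}\Big)\le\sqrt\ell+2\sum_jc_j+\sum_js_j\log(8/r_j),
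\]
where we used $r\sqrt y\le r^2/s+sy$. While the radius equals $4\kappa^n$, the values $s_j$ are at most $8\kappa^n$ and decrease geometrically. The last sum is therefore $\lesssim\sum_n\kappa^n(n+1)\lesssim1$. Altogether, $\|g\|_1+\|h\|_{MC}\lesssim\sqrt\ell$.
\end{proof}

\subsection{From Models to Single Functions}\label{sec:end}

We apply Theorem \ref{thm:universal} to the model made of all functions that fail to fit the noise.

\begin{prop}\label{prop:polar}
Let $F\subset P$ have positive probability and an effectively open complement. There is a constant $c_F$ such that for all $f$,
\[
\|f\|_*\le c_F\Big(\|f\|+\sup_{\xi\in F}S(f,\xi)\Big).
\]
\end{prop}

\begin{proof}
The function $\sum_i\xi_i^2/(2i^2)$ is a test. Hence there is an integer $c$ such that $P$ lies in the compact set $\Omega$ of noise sequences with $|\xi_i|\le ci$ for all $i$. Define
\[
T=\{u\in\Q:\ \|u\|\le1\text{ and }|\ip\xi u|<1\text{ for all }\xi\in F\}.
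\]
By compactness, the second condition holds if and only if $\{\xi\in\Omega:|\ip\xi u|\ge1\}$ is covered by finitely many of the boxes listed for the complement of $F$. For a given finite list, this is a decidable question about rational linear inequalities in finitely many variables. Thus $T$ is enumerable, and it contains $0$.

For any finite $A\subset T$, we have $\max_{u\in A}\ip\xi u<1$ on $F$. By concentration,
\[
w(T)\le1+L\sqrt{\log(3/\Prob(F))}.
\]
Dividing $T$ by a large enough integer and applying Theorem \ref{thm:universal}, we find a $c_F$ that bounds $\|\cdot\|_*$ on the coordinatewise closure of $T$.

Now suppose that $\|f\|+\sup_FS(f,\xi)<1$. Since $F$ is bounded in each coordinate, all close enough rational approximations of a truncation of $f$, with the same support, belong to $T$. So $f$ is in the closure of $T$, and $\|f\|_*\le c_F$. We conclude by homogeneity.
\end{proof}

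\begin{proof}[Proof of the LHS of Theorem \ref{thm:sandwich}]
For finitely supported $u$, we have $\E\ip\xi u^4\le3\|u\|^4$. The Paley--Zygmund inequality gives $\Prob(|\ip\xi u|\ge\|u\|/2)\ge\frac3{16}>0.1$. Applying this to the truncations of $f$ shows that
\begin{equation}\label{eq:pz}
\Prob(S(f,\xi)\le M)\ge0.9\quad\Longrightarrow\quad\|f\|\le2M.
\end{equation}
In particular $\|f\|\le2\sup_PS(f,\xi)$, and we apply Proposition \ref{prop:polar} with $F=P$.
\end{proof}

\begin{proof}[Proof of the `only if' part of Corollary \ref{cor:series}]
Suppose that the series converges for all Martin-L\"of random $\xi$. Then $S(f,\xi)$ is finite almost surely, so $f\in\ell_2$ by \eqref{eq:pz}. The compact set $P$ is covered by the closed sets $\{S(f,\cdot)\le M\}$, $M\in\mathbb N$. By Baire's theorem, there is a closed box $U$ such that $F=P\cap U$ is nonempty and $S(f,\cdot)$ is bounded on $F$.

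The complement of $F$ is effectively open. An effectively open set of full measure contains every Martin-L\"of random sequence, whereas $F$ contains such a sequence. Hence $\Prob(F)>0$, and Proposition \ref{prop:polar} gives $\|f\|_*<\infty$.
\end{proof}

\section{Conclusion}

For description length, the convexity of the HTMC regime extends exactly one point further, to $\int\sqrt{K(f,\epsilon)}\,d\epsilon$. At that point the explanation changes. Above the threshold, an average is simple because it can be subsampled. At the threshold, it is simple because it cannot fit noise better than its terms do, and every function that cannot fit noise has short descriptions.

Two questions remain open. The first is whether $M^{2,1}$ is convex for the uniform distribution, since our counterexample uses dependent digits. The second concerns computation. The Monte Carlo norm is an ideal regularizer in the same sense that the universal prior is an ideal prior, and our decoder has no time bound. It would be interesting to know whether a time-bounded notion of description length is still convex at the threshold, as this would locate the boundary between programs and circuits that appears in Theorem \ref{thm:convex}.

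\end{document}
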